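\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\fs}[2]{[#1\rightarrow #2]_c}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\Up}{\mathord{\Uparrow}}
\newcommand{\Dn}{\mathord{\Downarrow}}
\newcommand{\C}{\mathcal C}
\newcommand{\Pow}{\mathcal P}

\begin{document}

\title{FUNCTION SPACES OF CONTINUOUS INFORMATION ALGEBRAS WITHOUT STRONG DENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the theorem of Guan and Li on function spaces of s-continuous information algebras is extended to continuous information algebras without strong density. As in their work, the lattice of domains has a top element. A continuous function is focused by taking the greatest continuous function below its pointwise focusing, which agrees with their operation in the s-continuous case. For this operation, the pairs of continuous algebras whose function space is an information algebra are characterized. A class of continuous algebras closed under function spaces is attached to each natural topology on continuous lattices, and every closed class is shown to lie in one of these. The Scott topology gives the s-continuous algebras. Among countably based algebras there are exactly two maximal closed classes, and this fails without countability. The classification carries over to labeled continuous algebras. It is also observed that a labeled s-continuous algebra need not induce a domain-free s-continuous one.
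\end{abstract}

\noindent\emph{Keywords:} continuous information algebra; strong density; continuous function; maximal closed class; labeled information algebra.

\section{Introduction}

Reasoning with several sources requires two operations, one that aggregates pieces of information and one that keeps the part relevant to a given question. Information algebras, developed by Kohlas in Ref.~\cite{K03}, axiomatize these operations. When information is processed through approximations, the admissible transformations are the continuous functions. These carry information too, so one would like them to form an information algebra again.

Guan and Li \cite{GL} distinguished continuous information algebras from s-continuous ones, which satisfy an additional axiom of strong density. They proved that the continuous functions between two s-continuous algebras form an s-continuous algebra. Kohlas \cite[Chapter 8]{K17} obtained Cartesian closed categories of continuous and of compact algebras, with approximation again required on every domain. Strong density is a real restriction, since the algebra of all relations over an infinite frame does not satisfy it. We know of no function space theorem for continuous algebras that dispenses with it. Guan and Li also left open whether a labeled s-continuous algebra induces a domain-free s-continuous one.

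Here we determine how far their function space theorem extends. Without strong density the pointwise focusing of a continuous function can be discontinuous, and we replace it by the greatest continuous function below it. All our statements on function spaces refer to this operation, and to lattices of domains with a top element.

We first give a necessary and sufficient condition for the function space of two continuous algebras to be an information algebra (Theorem~\ref{crit}). We then define $\tau$-continuous algebras, for any topology $\tau$ of a natural kind on continuous lattices, and prove that they are closed under function spaces (Theorem~\ref{main}). For the Scott topology this is the theorem of Guan and Li. The Alexandrov topology gives a new class, which contains the Boolean and fuzzy constraint systems over arbitrary frames. Conversely, every class of continuous algebras closed under function spaces consists of $\tau$-continuous algebras for one $\tau$ (Theorem~\ref{class}). The Scott and Alexandrov classes are both maximal, and they yield the only two maximal closed classes of countably based algebras (Theorem~\ref{two}). We also identify the complete algebras whose function space into every continuous algebra is an information algebra (Theorem~\ref{univ}).

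These results are modeled on Jung's classification of Cartesian closed categories of domains \cite{Jung}, and on the search for the largest class of domains compatible with a given one \cite{LX,LL}. In those works the difficulty lies in the order of the function space. The function space of two continuous lattices is always continuous \cite{Scott}, and our difficulty lies in the axioms for focusing.

Section 2 collects background. Section 3 treats domain-free algebras and their function spaces, and Section 4 treats labeled algebras.

\section{Preliminaries}

We use Ref.~\cite{K03} for information algebras and Ref.~\cite{G} for continuous lattices. Let $D$ be a lattice with top element $\top$. A \emph{domain-free information algebra} $(\Phi,D)$ is a commutative monoid $(\Phi,\otimes,e)$ with focusing maps $k_x\phi=\phi^{\Rightarrow x}$, $x\in D$, subject to the following axioms:

1. Transitivity: $k_xk_z=k_{x\wedge z}$.

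2. Combination: $k_x(k_x\phi\otimes\psi)=k_x\phi\otimes k_x\psi$.

3. Support: $k_\top\phi=\phi$.

4. Idempotency: $\phi\otimes k_x\phi=\phi$.

\noindent In the order defined by $\psi\le\phi\Leftrightarrow\psi\otimes\phi=\phi$, combination is the join $\vee$ and $e$ is the least element. Each $k_x$ is monotone, idempotent and below the identity, so its image $\Phi_x$ is closed under all existing joins. We often write $\Phi$ for $(\Phi,D)$, and we use the letter $k$ in every algebra.

A function between complete lattices is \emph{continuous} if it preserves directed suprema. The continuous functions $L\rightarrow M$ form a complete lattice $\fs LM$ with pointwise joins. We denote the least element of any lattice by $e$, the way-below relation by $\ll$, and the lattice of Scott open subsets of $L$ by $\sigma(L)$. Put $\Dn v=\{u:u\ll v\}$ and $\Up u=\{v:u\ll v\}$. A complete lattice is \emph{continuous} if $v=\bigvee\Dn v$ for all $v$. It is \emph{countably based} if, in addition, some countable set meets every $\Dn v$ in a cofinal subset.

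We need the following standard facts \cite{G}. In a continuous lattice, $u\ll v$ implies $u\ll w\ll v$ for some $w$, and the sets $\Up u$ form a base of the Scott topology. A retract of a continuous lattice under continuous maps is continuous. If $L$ and $M$ are continuous lattices, so are $\sigma(L)$, $L\times M$ and $\fs LM$, and these are countably based when $L$ and $M$ are.

\begin{definition}
An information algebra is \emph{continuous} if it is a continuous lattice. It is \emph{s-continuous} if, moreover, every $k_x$ is continuous.
\end{definition}

Guan and Li define these notions by density and strong density, and prove the equivalence with the form above in Section 3 of Ref.~\cite{GL}.

\begin{example}[Constraint systems]\label{cs}
Let $S=\prod_{i\in X}S_i$ be a product of nonempty frames, and let $C$ be a complete chain with at least two elements. On $\Phi=C^S$, with $D=\Pow(X)$, combine by pointwise maximum and put
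\[
(k_x\phi)(s)=\inf\{\phi(s'):s'|_x=s|_x\}.
\]
This is a continuous information algebra, in which $\phi(s)$ is the degree to which $s$ is excluded. Here $\psi\ll\phi$ means that $\psi(s)\ll\phi(s)$ for all $s$ and that $\psi(s)=e$ for all but finitely many $s$. The chains $\{0,1\}$ and $[0,1]$ give Boolean and fuzzy constraints.

For one variable with frame $I$ and $C=\{0,1\}$ we obtain the algebra $\Pow(I)$ over $D=\{0,1\}$, where $k_0I=I$ and $k_0A=\emptyset$ for $A\ne I$.
\end{example}

\begin{example}\label{top}
Let $v$ be an element of a continuous lattice $L$. Form $L^{(v)}$ by adding a new top element $t$ to $\dn v$. This is a continuous lattice with $t\ll t$, and its way-below relation on $\dn v$ is that of $L$. Over $D=\{0,1\}$, let $k_0t=v$ and let $k_0$ fix all other elements. Since $k_0$ preserves all joins, $L^{(v)}$ is an s-continuous information algebra.
\end{example}

For a monotone map $m$ from a continuous lattice to a complete lattice we use the familiar regularization
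\[
m^\circ(\phi)=\bigvee_{\psi\ll\phi}m(\psi).
\]

\begin{lemma}\label{reg}
The map $m^\circ$ is the greatest continuous function below $m$. For monotone $m,n,h$ we have $(m\vee n)^\circ=m^\circ\vee n^\circ$ and $(hm)^\circ=(hm^\circ)^\circ$. If $h$ is continuous, then $(hm)^\circ=hm^\circ$.
\end{lemma}
\begin{proof}
If $\psi$ is way below the supremum of a directed set, then by interpolation it is way below a member. Hence $m^\circ$ is continuous. A continuous $g\le m$ satisfies $g=g^\circ\le m^\circ$. The formula for joins is immediate, and the last formula holds because $m(\Dn\phi)$ is directed. Finally, $hm^\circ\le hm$, while $\psi\ll\chi\ll\phi$ gives $hm(\psi)\le hm^\circ(\chi)$. So $(hm)^\circ=(hm^\circ)^\circ$.
\end{proof}

For $U\in\sigma(L)$ and $b\in M$, the step function $U\searrow b$ has value $b$ on $U$ and $e$ elsewhere. For $a\in L$ and $W\in\sigma(M)$, let $N(a,W)$ be the Scott open set $\{f\in\fs LM:f(a)\in W\}$. We call a map $h$ of two variables \emph{tame} if it is continuous in each variable and $h(a,b)\ll h(a',b')$ whenever $a\ll a'$ and $b\ll b'$. The next lemma puts known facts on function spaces (see Refs.~\cite{G,EEK}) in the form we need.

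\begin{lemma}\label{step}
Let $L$ and $M$ be continuous lattices.

1. $U\ll V$ in $\sigma(L)$ if and only if $U\subseteq\up F\subseteq V$ for a finite set $F$. In particular $L\ll L$.

2. The maps $a\vee b$, $U\cap V$, $U\searrow b$ and $N(a,W)$ are tame. So are the pairing $(a,b)\in L\times M$ and the product $U\times W\in\sigma(L\times M)$.

3. If $g\ll f$ in $\fs LM$, there are finitely many $U_i\ll V_i$ and $b_i\ll c_i$ with $g\le\bigvee_i(U_i\searrow b_i)$ and $(V_i\searrow c_i)\le f$. In particular $g(a)\ll f(a)$ for all $a$.

4. If $\mathcal U\ll\mathcal V$ in $\sigma(\fs LM)$, then $\mathcal U$ is covered by finitely many finite intersections $\bigcap_iN(a_i,W_i)$, each admitting $a_i\ll a_i'$ and $W_i\ll W_i'$ with $\bigcap_iN(a_i',W_i')\subseteq\mathcal V$.
\end{lemma}
\begin{proof}
1. We have $V=\bigcup_{a\in V}\Up a$, and every $\up F$ is compact.

2. Continuity in each variable is clear. The cases of joins and pairs are immediate. Those of intersections and products follow from part 1, since $\up a\cap\up b=\up(a\vee b)$ and $\up a\times\up b=\up(a,b)$. Let $U\subseteq\up F\subseteq V$ and $b\ll c$. A directed family with supremum above $V\searrow c$ has a member $g$ with $b\le g(a)$ for all $a\in F$, so $(U\searrow b)\le g$. Finally, if $a\ll a'$ and $W\subseteq\up F\subseteq W'$, then
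\[
N(a,W)\subseteq\up\{\Up a\searrow b:b\in F\}\subseteq N(a',W').
\]

3. If $b\ll f(a)$, choose $b\ll c\ll f(a)$, put $V=f^{-1}(\Up c)$, and choose $U\ll V$ containing $a$. Then $(V\searrow c)\le f$ and $(U\searrow b)(a)=b$. Thus $f$ is the directed supremum of the finite joins described in the statement. The value of such a join at $a$ is way below $f(a)$.

4. Let $f\in\mathcal V$. One of these finite joins $s=\bigvee_i(U_i\searrow b_i)$ lies in $\mathcal V$. With $U_i\subseteq\up F_i\subseteq V_i$ we get
\[
f\in\bigcap_i\bigcap_{a\in F_i}N(a,\Up b_i)\subseteq\up s\subseteq\mathcal V.
\]
Also, $N(a',W')$ is the union of the $N(a,W)$ with $a\ll a'$ and $W\ll W'$. Hence the intersections in the statement cover $\mathcal V$, and finitely many of them cover $\mathcal U$.
\end{proof}

\section{Domain-free $\tau$-Continuous Information Algebras}

All algebras in this section are domain-free. We introduce the new classes, prove the function space theorems, and then turn to their converses.

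\subsection{Definitions}

\begin{definition}
A \emph{natural topology} $\tau$ assigns a topology to every continuous lattice in such a way that

1. all Scott closed sets are $\tau$-closed, and all $\tau$-closed sets are lower sets;

2. the preimage of a $\tau$-closed set under a continuous function between continuous lattices is $\tau$-closed.

\noindent We write $u\lhd v$ if $u$ lies in the $\tau$-closure of $\Dn v$.
\end{definition}

The extreme cases are the Scott topology $\sigma$, for which $\lhd$ is $\le$, and the Alexandrov topology $\alpha$, in which all lower sets are closed and $\lhd$ is $\ll$.

\begin{lemma}\label{lhd}
Let $\tau$ be a natural topology.

1. $u\ll v$ implies $u\lhd v$, and $u'\le u\lhd v\le v'$ implies $u'\lhd v'$.

2. If $h$ is tame, $a\lhd a'$ and $b\lhd b'$, then $h(a,b)\lhd h(a',b')$.
\end{lemma}
\begin{proof}
Part 1 is clear. For part 2, let $Z$ be the closure of $\Dn h(a',b')$. For each $b_0\ll b'$, the closed set $\{u:h(u,b_0)\in Z\}$ contains $\Dn a'$, and hence $a$. So the closed set $\{w:h(a,w)\in Z\}$ contains $\Dn b'$, and hence $b$.
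\end{proof}

In particular, $\lhd$ is compatible with finite joins and with finite intersections of Scott open sets, including the empty join and the empty intersection.

\begin{definition}
A continuous information algebra $(\Phi,D)$ is \emph{$\tau$-continuous} if the following hold for every $x\in D$.

(T1) The set $\{\phi:k_x\phi\le b\}$ is $\tau$-closed for every $b\in\Phi$.

(T2) $\psi\ll\phi$ implies $k_x^\circ\psi\lhd k_x^\circ\phi$.

(T3) $U\ll V$ in $\sigma(\Phi)$ implies $(k_x^\circ)^{-1}U\lhd(k_x^\circ)^{-1}V$.

\noindent The class of these algebras is denoted by $\C_\tau$.
\end{definition}

For $\tau=\sigma$, conditions (T2) and (T3) are automatic and (T1) says that $k_x$ is continuous. Thus \emph{$\C_\sigma$ is the class of s-continuous algebras}. For $\tau=\alpha$ it is (T1) that is automatic, and the other conditions say that $k_x^\circ$ and $(k_x^\circ)^{-1}$ preserve $\ll$.

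\begin{example}\label{csa}
Every algebra $C^S$ of Example~\ref{cs} is $\alpha$-continuous. Fix $x$, and consider the classes of the relation $s'|_x=s|_x$, which all have the same size. If they are infinite, then $k_x\psi=e$ whenever $\psi\ll\phi$, so $k_x^\circ$ is the constant $e$. If they are finite, then $k_x=k_x^\circ$ preserves $\ll$, because finite minima in a chain do. It also preserves all infima. In both cases $(k_x^\circ)^{-1}(\up a)$ is empty or has a least element. So (T2) holds, and (T3) follows from Lemma~\ref{step}(1).

If $S$ is infinite, then $k_\emptyset$ fixes the top element while $k_\emptyset^\circ$ is the constant $e$. In that case the algebra is not s-continuous.
\end{example}

\begin{proposition}\label{basic}
1. Let $\Psi$ be a continuous algebra satisfying (T1), $L$ a continuous lattice and $f\in\fs L\Psi$. If $u\lhd v$ in $L$, then $k_yf(u)\le(k_yf)^\circ(v)$.

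2. A continuous algebra satisfying (T1) and (T2) has $k_x^\circ k_z^\circ=k_{x\wedge z}^\circ$ for all $x,z$.
\end{proposition}
\begin{proof}
1. The set $\{w:k_yf(w)\le(k_yf)^\circ(v)\}$ is $\tau$-closed and contains $\Dn v$.

2. The map $k_x^\circ k_z^\circ$ is continuous and below $k_{x\wedge z}$, hence below $k^\circ_{x\wedge z}$. For $\psi\ll\phi$, condition (T2) and part 1 with $f$ the identity give $k_xk_z^\circ\psi\le k_x^\circ k_z^\circ\phi$. By Lemma~\ref{reg}, $k^\circ_{x\wedge z}=(k_xk_z^\circ)^\circ\le k_x^\circ k_z^\circ$.
\end{proof}

\subsection{Continuous Functions}

\begin{definition}\label{fsdef}
Let $(\Phi,D)$ and $(\Psi,E)$ be information algebras that are complete lattices. Their \emph{function space} is $(\fs\Phi\Psi,D\times E)$ with the following operations.

1. Combination: $f\otimes g$ is the pointwise join.

2. Focusing: $f^{\Rightarrow(x,y)}=K_{x,y}f$ is the greatest continuous function below $k_yfk_x$.
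\end{definition}

This greatest function exists because joins of continuous functions are continuous. Whenever $k_yfk_x$ is continuous, we recover the focusing of Ref.~\cite{GL}. Since $K_{x,y}f\le k_yfk_x\le f$, we always have
\begin{equation}\label{supp}
f=K_{x,y}f\quad\Longleftrightarrow\quad f=k_yfk_x.
\end{equation}
A focusing map is determined by its fixed points. So if the function space is an information algebra, it is the only one on the lattice $\fs\Phi\Psi$ whose supports are the pointwise ones. If $\Phi$ and $\Psi$ are continuous, it is then a continuous information algebra.

\begin{theorem}\label{crit}
Let $(\Phi,D)$ and $(\Psi,E)$ be continuous, and let $\Psi$ have at least two elements. Then $\fs\Phi\Psi$ is an information algebra if and only if the following hold.

(R) $k_x^\circ k_z^\circ=k^\circ_{x\wedge z}$ for all $x,z\in D$.

(C) $k_yf(k_x^\circ\psi)\le(k_yf)^\circ(k_x^\circ\phi)$ for all $x\in D$, $y\in E$, $f\in\fs\Phi\Psi$ and $\psi\ll\phi$.
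\end{theorem}
\begin{proof}
Put $P_x=K_{x,\top}$ and $Q_y=K_{\top,y}$. Lemma~\ref{reg} gives
\[
P_xf=fk_x^\circ,\qquad Q_yf=(k_yf)^\circ,\qquad K_{x,y}=Q_yP_x,\qquad Q_yQ_w=Q_{y\wedge w}.
\]
Step functions separate the points of $\Phi$, because $\Psi\ne\{e\}$. Hence (R) is equivalent to the identities $P_xP_z=P_{x\wedge z}$. The function $P_xQ_yf=(k_yf)^\circ k_x^\circ$ is continuous and below $k_yfk_x^\circ$, so $P_xQ_y\le Q_yP_x$. The reverse inequality is exactly (C).

If transitivity holds, then $P_xP_z=P_{x\wedge z}$ and $P_xQ_y=K_{x,y}=Q_yP_x$, which gives (R) and (C). Conversely, (R) and (C) give
\[
K_{x,y}K_{z,w}=Q_yQ_wP_xP_z=K_{x\wedge z,\,y\wedge w}.
\]
Support and idempotency are clear, so only the combination axiom remains. Let $h=K_{x,y}f$. By transitivity $P_xh=h=Q_yh$, and so $h=k_yh$ by (\ref{supp}). The map $P_x$ preserves joins. Using the combination axiom of $\Psi$ and Lemma~\ref{reg}, we get
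\[
K_{x,y}(h\vee g)=\bigl(k_y(h\vee P_xg)\bigr)^\circ=(h\vee k_yP_xg)^\circ=h\vee K_{x,y}g.\qedhere
\]
\end{proof}

The conclusion of Guan and Li therefore holds under a weaker hypothesis, which is also necessary.

\begin{corollary}\label{scont}
Under the assumptions of Theorem~\ref{crit}, $\fs\Phi\Psi$ is an s-continuous information algebra if and only if $\Psi$ is s-continuous and $\Phi$ satisfies (R).
\end{corollary}
\begin{proof}
If $\Psi$ is s-continuous, then $(k_yf)^\circ=k_yf$, so (C) holds, and $K_{x,y}f=k_yfk_x^\circ$ is continuous in $f$. Conversely, (R) is necessary by Theorem~\ref{crit}. On constant functions $K_{x,y}$ acts as $k_y$, so continuity of $K_{x,y}$ implies that of $k_y$.
\end{proof}

\begin{lemma}\label{Kreg}
If $\Phi$ and $\Psi$ are continuous, then $K_{x,y}^\circ f=k_y^\circ fk_x^\circ$.
\end{lemma}
\begin{proof}
Write $p=k_x^\circ$ and $q=k_y^\circ$, so that $K_{x,y}f=(k_yfp)^\circ$. The function $qfp$ is continuous and below $k_yfp$, and it depends continuously on $f$. Hence $qfp\le K^\circ_{x,y}f$. If $g\ll f$, then $g(p\phi)\ll f(p\phi)$ by Lemma~\ref{step}(3). Therefore $(K_{x,y}g)(\phi)\le k_yg(p\phi)\le qf(p\phi)$, which gives the reverse inequality.
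\end{proof}

\begin{theorem}\label{main}
Let $\tau$ be a natural topology. If $(\Phi,D)$ and $(\Psi,E)$ are $\tau$-continuous, then $(\fs\Phi\Psi,D\times E)$ and $(\Phi\times\Psi,D\times E)$ are $\tau$-continuous information algebras. Hence $\C_\tau$, with continuous functions as morphisms, is a Cartesian closed category.
\end{theorem}
\begin{proof}
Condition (R) holds by Proposition~\ref{basic}(2). Condition (C) follows from (T2) for $\Phi$ and Proposition~\ref{basic}(1). So the function space is a continuous information algebra; this is trivial if $\Psi=\{e\}$. Fix $(x,y)$ and write $p=k_x^\circ$, $q=k_y^\circ$ and $H=K_{x,y}^\circ$. By Lemma~\ref{Kreg}, $Hf=qfp$.

1. Condition (T1). We have
\[
\{f:K_{x,y}f\le g\}=\bigcap_{\psi\ll\phi}\{f:k_y(f(k_x\psi))\le g(\phi)\}.
\]
Evaluation at $k_x\psi$ is continuous. So each set on the right is $\tau$-closed, by (T1) for $\Psi$.

2. Condition (T2). Let $g\ll f$, and choose $U_i,V_i,b_i,c_i$ for $1\le i\le n$ as in Lemma~\ref{step}(3). For $J\subseteq\{1,\dots,n\}$ put $U_J=\bigcap_{i\in J}U_i$ and $b_J=\bigvee_{i\in J}b_i$, and define $V_J$ and $c_J$ likewise. Then $U_J\ll V_J$ and $b_J\ll c_J$. By (T3) for $\Phi$ and (T2) for $\Psi$, we have $p^{-1}U_J\lhd p^{-1}V_J$ and $qb_J\lhd qc_J$. Lemmas~\ref{step}(2) and \ref{lhd} give
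\[
(p^{-1}U_J\searrow qb_J)\ \lhd\ (p^{-1}V_J\searrow qc_J)\ \le\ qfp.
\]
For $\phi\in\Phi$, the set $J=\{i:p\phi\in U_i\}$ satisfies $\phi\in p^{-1}U_J$ and $qgp(\phi)\le qb_J$. Therefore
\[
Hg\le\bigvee_J(p^{-1}U_J\searrow qb_J)\lhd Hf.
\]

3. Condition (T3). Note that $H^{-1}N(a,W)=N(pa,q^{-1}W)$. If $a\ll a'$ and $W\ll W'$, then $pa\lhd pa'$ by (T2) for $\Phi$, and $q^{-1}W\lhd q^{-1}W'$ by (T3) for $\Psi$. As $N$ is tame,
\[
H^{-1}N(a,W)\lhd H^{-1}N(a',W').
\]
Now let $\mathcal U\ll\mathcal V$, and take the cover of Lemma~\ref{step}(4). The map $H^{-1}$ preserves intersections and unions, and $\lhd$ is compatible with finite ones. Hence $H^{-1}\mathcal U\lhd H^{-1}\mathcal V$.

4. Products. The operations are componentwise, and $k^\circ_{(x,y)}=p\times q$. Condition (T1) follows from the continuity of the projections, and (T2) from the tameness of pairing. If $\mathcal U\ll\mathcal V$ in $\sigma(\Phi\times\Psi)$, then $\mathcal U$ is covered by finitely many sets $U\times W$ with $U\ll U'$, $W\ll W'$ and $U'\times W'\subseteq\mathcal V$. So (T3) follows from the tameness of $U\times W$.

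The one-element algebra belongs to $\C_\tau$, and the universal properties of products and exponentials are those of continuous lattices \cite{G}.
\end{proof}

The next lemma provides the obstructions used in our converse results.

\begin{lemma}\label{test}
1. Let $\Psi$ be a continuous algebra with $k_yv\ne k_y^\circ v$ for some $y$ and $v$. Then $\fs{\Psi^{(v)}}\Psi$ is not an information algebra.

2. If $u\not\ll v$ in a continuous lattice $L$, there are a nonempty set $I$ and a continuous $f:L\rightarrow\Pow(I)$ with $k_0f(u)\not\le(k_0f)^\circ(v)$.
\end{lemma}
\begin{proof}
1. Let $f$ send $t$ to $v$ and fix $\dn v$ pointwise. With $x=0$ and $\psi=\phi=t$, condition (C) reads $k_yv\le k_y^\circ v$, which is false.

2. Take $I=\Dn v$ and $f(w)=\{\chi\in I:w\not\le\chi\}$. This map preserves joins, and $f(u)=I$. For $\chi\ll v$ we have $\chi\notin f(\chi)$, so $(k_0f)^\circ(v)=\emptyset$.
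\end{proof}

We can now say which algebras may serve as the source for all continuous targets. Continuity of the source is not assumed; the proof derives it in the form of Ern\'e's C-space condition \cite{Erne}.

\begin{theorem}\label{univ}
Let $(\Phi,D)$ be an information algebra that is a complete lattice. Then $\fs\Phi\Psi$ is an information algebra for every continuous $\Psi$ if and only if $\Phi$ is continuous and every $k_x$ preserves $\ll$.
\end{theorem}
\begin{proof}
In a continuous algebra, $k_x$ preserves $\ll$ if and only if $k_x^\circ$ does. Indeed, for $\psi\ll\chi\ll\phi$ we have $k_x^\circ\psi\le k_x\psi\le k_x^\circ\chi\le k_x\chi\le k_x^\circ\phi\le k_x\phi$. So the stated condition gives (T2) for $\tau=\alpha$, and sufficiency follows from Proposition~\ref{basic} and Theorem~\ref{crit}. For necessity it is enough to prove that $\Phi$ is continuous, since (C) and Lemma~\ref{test}(2) then show that $k_x^\circ$ preserves $\ll$.

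Let $U$ be a nonempty Scott open subset of $\Phi$ with $e\notin U$. For $a\in U$ call $R_a=\{(a,b):b\in\Phi,\ a\not\le b\}$ a \emph{row}; it contains $(a,e)$. Let $R$ be the union of the rows, and $T$ the set of those subsets of $R$ that meet each row in exactly one point. Order the disjoint union of $R$ and $T$ by putting $s<r$ when $r\in s\in T$. Its lower sets form a continuous lattice $\Psi$. Let $E=\{0,y,z,\top\}$ be the four-element Boolean lattice, let $k_\top$ be the identity, and define
\[
k_zA=\dn(A\cap R),\qquad k_0A=\dn\bigcup_{R_a\subseteq A}R_a,\qquad
k_yA=\begin{cases}k_0A\cup T&\text{if }T\subseteq A,\\ \emptyset&\text{otherwise.}\end{cases}
\]
These maps are monotone, idempotent and below the identity. A lower set containing a row contains $T$, so $k_0\le k_y$, and clearly $k_0\le k_z$ and $k_zk_y=k_0$. Moreover, $T\subseteq k_zA$ holds if and only if every member of $T$ meets $A$, that is, if and only if $A$ contains a row. Hence $k_yk_z=k_0$, and transitivity holds.

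The combination axiom holds for $k_z$, which preserves unions, and for $k_0$, because the rows are disjoint. For $k_y$ it is trivial when $k_yA=\emptyset$. Otherwise both $k_y(k_yA\cup B)$ and $k_yA\cup k_yB$ equal $k_0A\cup k_0B\cup T$. Thus $(\Psi,E)$ is a continuous information algebra.

Define continuous functions $g,h:\Phi\rightarrow\Psi$ by
\[
g(\phi)=\dn\{(a,b)\in R:\phi\not\le b\},\qquad h=(U\searrow T).
\]
We have $R_a\subseteq g(\phi)$ if and only if $a\le\phi$. In particular $h\le g$. Since $h=k_yh$ and $g=k_zg$, transitivity in the function space gives
\[
h=K_{\top,y}h\le K_{\top,y}K_{\top,z}g=K_{\top,0}g.
\]
Put $g'=K_{\top,0}g$. Then $g'\le g$, and $g'=k_0g'$ by transitivity and (\ref{supp}). For $\phi\in U$ the set $g'(\phi)$ is nonempty, so it contains a row $R_a$. The set $\{\chi:(a,e)\in g'(\chi)\}$ is Scott open and contains $\phi$. Each of its elements $\chi$ satisfies $R_a\subseteq g'(\chi)\subseteq g(\chi)$, that is, $a\le\chi$. Hence $a\ll\phi$ with $a\in U$.

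Finally, let $\phi\in\Phi$ and $b=\bigvee\Dn\phi$. If $\phi\not\le b$, the choice $U=\Phi\setminus\dn b$ yields $a\ll\phi$ with $a\not\le b$, a contradiction. So $\Phi$ is continuous.
\end{proof}

\subsection{Closed Classes}

A class of continuous information algebras is called \emph{closed} if the function space of any two members is an information algebra in the class. We show that Theorem~\ref{main} covers every such class.

\begin{theorem}\label{class}
For a class $\C$ of continuous information algebras, the following are equivalent.

1. $\C$ is contained in a closed class.

2. For all $\Phi,\Psi\in\C$, both $\fs\Phi\Psi$ and $\fs{\fs\Phi\Psi}\Psi$ are information algebras.

3. $\C\subseteq\C_\tau$ for some natural topology $\tau$.
\end{theorem}
\begin{proof}
Statement 3 implies 1 by Theorem~\ref{main}, and 1 trivially implies 2. Assume 2. On a continuous lattice $L$, take as a subbase of closed sets the Scott closed sets and the sets
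\[
\{w\in L:k_yf(w)\le b\},\qquad (\Psi,E)\in\C,\quad y\in E,\quad f\in\fs L\Psi,\quad b\in\Psi.
\]
These are lower sets, and their preimages under continuous functions are of the same kind. So we obtain a natural topology $\tau$.

A directed set contained in a finite union of lower sets is contained in one of them. Hence the closure of $\Dn v$ is the intersection of the subbasic closed sets containing it. It follows that $u\lhd v$ provided that $u\le v$ and
\begin{equation}\label{tt}
k_yf(u)\le(k_yf)^\circ(v)\quad\text{for all }(\Psi,E)\in\C,\ y\in E,\ f\in\fs L\Psi.
\end{equation}
Here we may ignore one-element algebras $\Psi$.

Let $(\Phi,D)\in\C$, $x\in D$ and $p=k_x^\circ$. Condition (T1) holds by construction. Condition (T2) follows from (\ref{tt}) and condition (C) for the spaces $\fs\Phi\Psi$.

For (T3), let $U\ll V$ in $\sigma(\Phi)$. Take $(\Psi,E)\in\C$ with at least two elements, $y\in E$ and a continuous $f:\sigma(\Phi)\rightarrow\Psi$. Choose $e\ne b\ll c$ in $\Psi$. In $\Theta=\fs\Phi\Psi$ we have $(U\searrow b)\ll(V\searrow c)$. The focusing $K_{x,\top}$ of $\Theta$ is $g\mapsto gp$. It is continuous and sends $W\searrow d$ to $p^{-1}W\searrow d$. Define the continuous map
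\[
r:\Theta\rightarrow\sigma(\Phi),\qquad r(g)=\{\phi:g(\phi)\ne e\}.
\]
Condition (C) for $\fs\Theta\Psi$, applied to the function $fr$, gives
\[
k_yf(p^{-1}U)\le\bigvee\{k_yf(r(g)):g\ll(p^{-1}V\searrow c)\}.
\]
The function $p^{-1}V\searrow c$ is the directed supremum of the $W\searrow c$ with $W\ll p^{-1}V$. So each $g$ on the right satisfies $r(g)\ll p^{-1}V$, and the right side is at most $(k_yf)^\circ(p^{-1}V)$. By (\ref{tt}), $p^{-1}U\lhd p^{-1}V$.
\end{proof}

\begin{theorem}\label{two}
1. The classes $\C_\sigma$ and $\C_\alpha$ are maximal closed classes.

2. There are exactly two maximal closed classes of countably based continuous information algebras, namely the countably based members of $\C_\sigma$ and those of $\C_\alpha$. Every closed class of countably based algebras lies in one of them.
\end{theorem}
\begin{proof}
1. A closed class containing $\C_\sigma$ contains every algebra $\Psi^{(v)}$. By Lemma~\ref{test}(1), all its members are s-continuous.

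Next let $\C\supseteq\C_\alpha$ be closed, and choose $\tau$ with $\C\subseteq\C_\tau$. By Example~\ref{csa}, every $\Pow(I)$ is then $\tau$-continuous. Proposition~\ref{basic}(1) and Lemma~\ref{test}(2) show that $\lhd$ equals $\ll$ in every continuous lattice. Hence $\C_\tau\subseteq\C_\alpha$.

2. Both classes are closed by Theorem~\ref{main}. Neither contains the other: $\Pow(\mathbb N)$ is $\alpha$-continuous and not s-continuous, while $\Pow(\mathbb N)^{(\mathbb N)}$ is s-continuous and violates (T2) for $\alpha$ at $t\ll t$.

Let $\C$ be a closed class of countably based algebras, and choose $\tau$ with $\C\subseteq\C_\tau$. For an element $v$ of a countably based lattice $L$, fix a sequence $v_0\le v_1\le\cdots$ cofinal in $\Dn v$. Consider the chain $0<1<\cdots<\omega$, in which $\Dn\omega=\mathbb N$.

(i) Suppose that $\omega\lhd\omega$. The map $n\mapsto v_n$, $\omega\mapsto v$ is continuous and sends $\Dn\omega$ into $\Dn v$, so $v\lhd v$. By Proposition~\ref{basic}(1), $k_yv\le k_y^\circ v$ for every element $v$ of every member of $\C$. Hence $\C\subseteq\C_\sigma$.

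(ii) Otherwise $\mathbb N$ is $\tau$-closed in the chain. Let $h(w)$ be the least $n$ with $w\le v_n$, or $\omega$ if there is none. Then $h$ preserves joins, so $\Dn v=h^{-1}(\mathbb N)$ is $\tau$-closed. Thus $\lhd$ equals $\ll$ in every countably based lattice. This applies to $\Phi$ and to $\sigma(\Phi)$ for $\Phi\in\C$, so $\C\subseteq\C_\alpha$.
\end{proof}

Countability cannot be omitted, and the second function space in Theorem~\ref{class} is needed.

\begin{example}
For an infinite regular cardinal $\kappa$, call a lower set $\tau_\kappa$-closed if it contains the supremum of each of its directed subsets of size less than $\kappa$. This defines a natural topology. Let $A_\kappa$ be the chain of ordinals $\xi\le\kappa$, over $D=\{0,1\}$, with $k_0\kappa=\kappa$ and $k_0\xi=0$ for $\xi<\kappa$. Condition (T1) holds by regularity, and (T2) and (T3) hold because $k_0^\circ$ is the constant $0$. So $A_\kappa$ is $\tau_\kappa$-continuous.

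Let $\lambda>\kappa$ be regular. The s-continuous algebra $B=A_\kappa^{(\kappa)}$ and the lattice $\sigma(B)$ have size $\kappa$. On both, $\tau_\lambda$ is the Scott topology, so $B$ is $\tau_\lambda$-continuous. By Lemma~\ref{test}(1), $\fs B{A_\kappa}$ is not an information algebra. Hence no closed class contains two of the classes $\C_{\tau_\kappa}$. In particular, there is no set-indexed family of closed classes such that every closed class lies in one of them.
\end{example}

\begin{example}
Let $L$ consist of $e<c<a_n<1$, $n\in\mathbb N$, with the $a_n$ pairwise incomparable. Let $k_0$ send $c$ to $e$ and fix the other elements. This map preserves joins, and $\ll$ equals $\le$ in $L$. In the countably based algebra $\Phi=L\times\Pow(\mathbb N)$ all focusing maps preserve $\ll$, so $\fs\Phi\Phi$ is an information algebra by Theorem~\ref{univ}.

However, $\Phi$ is not s-continuous. It is not $\alpha$-continuous either, since the preimage of the open set $\up c\times\Pow(\mathbb N)$ under $k_{(0,1)}$ has infinitely many minimal elements. The closed class generated by $\Phi$, if it existed, would consist of countably based algebras. So Theorems~\ref{class} and \ref{two} show that $\fs{\fs\Phi\Phi}\Phi$ is not an information algebra.
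\end{example}

\section{Labeled Continuous Information Algebras}

The labeled algebra associated with $(\Phi,D)$ consists of the pairs $(\phi,x)$ with $\phi\in\Phi_x$. Its elements with label $x$ form a copy of $\Phi_x$, and its associated domain-free algebra is isomorphic to $\Phi$ \cite{K03}.

In Ref.~\cite{GL}, a labeled algebra is continuous if each $\Phi_x$ has a basis $\Gamma_x$. This is a subset containing the neutral element and closed under combination, whose directed subsets have suprema in $\Phi_x$, and such that each $\phi\in\Phi_x$ is the supremum of the members of $\Gamma_x$ way below it in $\Phi_x$. The algebra is s-continuous if the bases can be chosen so that those members whose vacuous extensions lie in $\Gamma_\top$ already suffice.

Either condition makes every $\Phi_x$ a continuous lattice (see Remark 1 of Ref.~\cite{GL}). Conversely, if every $\Phi_x$ is a continuous lattice, the choice $\Gamma_x=\Phi_x$ satisfies both. We call $(\Phi,D)$ \emph{locally continuous} in this case. An s-continuous algebra is locally continuous, because each $\Phi_x$ is a retract of $\Phi$.

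The question in the final remark of Ref.~\cite{GL} now has a negative answer. The counterexample is a form of Kohlas's example of cofinite sets, which that paper recalls in connection with compactness.

\begin{proposition}
There is a labeled s-continuous information algebra whose associated domain-free algebra is not s-continuous.
\end{proposition}
\begin{proof}
In Example~\ref{cs}, each $\Phi_x$ is a power of the chain $C$, and hence a continuous lattice. So the associated labeled algebra is s-continuous. If $S$ is infinite, $\Phi$ is not s-continuous by Example~\ref{csa}.
\end{proof}

The theorem of Guan and Li therefore does not reach all their labeled s-continuous algebras. The following result transfers Section 3 to them.

\begin{theorem}\label{lab}
Let $\Phi$ and $\Psi$ be continuous, and suppose that $\fs\Phi\Psi$ is an information algebra. Then it is locally continuous if and only if $\Psi$ is.
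\end{theorem}
\begin{proof}
We may assume $\Psi\ne\{e\}$. By (R), the continuous map $p=k_x^\circ$ is idempotent, so $p\Phi$ is a continuous lattice. A function $f$ is fixed by $K_{x,y}$ if and only if it is fixed by $K_{x,\top}$ and $K_{\top,y}$. This means that $f=fp$ and $f(\Phi)\subseteq\Psi_y$. Restriction to $p\Phi$ is therefore an isomorphism from the lattice of these functions onto $\fs{p\Phi}{\Psi_y}$.

The latter lattice is continuous if $\Psi_y$ is. Conversely, $\Psi_y$ is a retract of it, by means of constant functions and evaluation at $e$.
\end{proof}

\begin{corollary}
For every natural topology $\tau$, the locally continuous members of $\C_\tau$ form a closed class. Theorems~\ref{class} and \ref{two} remain true when all classes are restricted to locally continuous algebras.
\end{corollary}
\begin{proof}
The first statement follows from Theorems~\ref{main} and \ref{lab}. For the second, the only particular algebras used in the proofs of Theorems~\ref{class} and \ref{two} are those of the forms $\Pow(I)$ and $L^{(v)}$, and these are locally continuous.
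\end{proof}

\section{Conclusion}

With the focusing of Definition~\ref{fsdef}, strong density is not needed for a function space theorem. The s-continuous algebras form one of the closed classes $\C_\tau$, and every closed class of continuous algebras lies in some $\C_\tau$. For countably based algebras, domain-free or labeled, there are exactly two maximal closed classes. Without countability there is a proper class of pairwise incompatible closed classes. We have shown that $\C_\sigma$ and $\C_\alpha$ are maximal, but have not determined which other natural topologies give maximal classes.

\end{document}
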